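\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{problem}{Problem}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bb}{B\&B}
\newcommand{\ratio}{\texttt{ratio}}
\newcommand{\product}{\texttt{product}}

\title{Branching with Varying Gains and the Polynomial Optimality of the Ratio Rule in Well-Conditioned Convex Integer Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The branching rule has a large effect on the size of a branch-and-bound tree, yet little is known about how close any rule comes to the best tree.
Le Bodic and Nemhauser derived the ratio rule from a model in which each variable has fixed gains, and asked what can be learned when gains vary.
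We analyze the rule with varying gains, and apply the analysis to the integer minimization of a convex function with condition number $K$ over a box or a polymatroid.
This problem is NP-hard for every $K>1$.
Let $h$ be the least number of convex sets that cover the feasible integer points and on which the objective is at least its optimal value.
Up to a factor two, $h$ is a lower bound for branch-and-bound with arbitrary disjunctions, for branch-and-cut with split cuts, and for outer approximation.
We prove that the ratio rule, which branches only on single variables, solves every instance in dimension $n$ with $n\,h^{O(K)}$ nodes.
Both the factor $n$ and the linear exponent are best possible for a guarantee that, like ours, holds for every target bound.
In contrast, strong branching with the usual product score can need $2^{\Omega(\sqrt n)}$ nodes when $K\le7$ and $h\le n$.
\end{abstract}

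\section{Introduction}
Branch \& Bound (\bb{}) proves a lower bound on the value of an integer program by splitting the feasible region until the relaxation of every part reaches that bound.
Most solvers split on a single fractional variable.
They compute or estimate the two \emph{gains} of each candidate, i.e.\ the increases of the bound at the two children, and combine them with a \emph{scoring function}.
This is a restricted and shortsighted way of building a proof.
It may lose against the best tree on single variables, and that tree may in turn lose against general disjunctions and cutting planes.
Each of these losses can be exponential \cite{DDMS,Jeroslow}.

Le Bodic and Nemhauser \cite{LN} studied scoring functions in a model where the gains $(l,r)$ of a variable are the same at all nodes.
They showed that repeated branching on one variable closes a gap $G$ with about $\varphi^G$ nodes, where the \emph{ratio} $\varphi>1$ solves $\varphi^{-l}+\varphi^{-r}=1$, and proposed to branch on a variable of smallest ratio.
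This \ratio{} rule performs well on instances with large trees and is available in SCIP \cite{ALM}.
In an actual integer program, however, each branching changes the gains of the other variables, and the study of such models is left open in \cite{LN}.
Dey et al.\ \cite{DDMS} ask the related question of which classes of instances allow strong branching to come close to the smallest tree.

Our main result is that the \ratio{} rule avoids both exponential losses on an NP-hard class of problems in unbounded dimension.
If the objective is convex with condition number $K$, and the constraints form a box or a polymatroid, then the rule builds a tree with at most
\[
n\cdot h^{O(K)}
\]
nodes, where $h$ is the size of the smallest certificate of optimality by convex sets for the instance at hand.
A certificate need not come from a tree, and no method for finding or checking it is assumed.
For fixed $K$, neither general disjunctions, nor split cuts, nor outer approximation can therefore save more than a polynomial over this one rule.
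We are not aware of an earlier bound of this kind for a branching rule.
The proof rests on a second meaning of the ratio: it controls how tightly a random rounding of the relaxed solution concentrates.

Section~\ref{sec:model} defines an abstract model with varying gains, and Section~\ref{sec:count} proves a counting theorem for it.
Section~\ref{sec:convex} derives the main result, Theorem~\ref{th:main}.
Section~\ref{sec:lower} shows that the scoring function matters and that the bound cannot be substantially improved.
Section~\ref{sec:mip} applies the counting theorem to mixed binary programs whose gains vary moderately, and Section~\ref{sec:concl} concludes.

\section{Abstract \bb{} model with varying gains}\label{sec:model}
We minimize throughout.
Given a \emph{target} $z$, the gap remaining at a node $v$ with bound $f(v)$ is $g(v)=z-f(v)$.
A node is branched on exactly when this gap is positive.
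The model records only the gaps and lower bounds on the gains.

\begin{definition}\label{def:tree}
A \bb{} tree is a finite rooted tree in which every inner node has two children.
Each node $v$ has a gap $g(v)\in[-\infty,\infty)$, which is positive if and only if $v$ is an inner node.
Each inner node $v$ has guaranteed gains $0<l_v\le r_v<\infty$: one child has gap at most $g(v)-l_v$, and the other at most $g(v)-r_v$.
\end{definition}

It is convenient to work with the logarithm of the ratio.

\begin{definition}
The rate $\lambda(l,r)=\ln\varphi$ is the positive solution of $e^{-\lambda l}+e^{-\lambda r}=1$.
The rate of an inner node is $\lambda_v=\lambda(l_v,r_v)$.
\end{definition}

The rate decreases when either gain increases.
For $l\le r$, the defining equation gives $e^{-\lambda r}\le 1/2$ and $e^{-\lambda r}=1-e^{-\lambda l}$, hence
\begin{equation}\label{eq:rate}
\lambda r\ge\ln2 \qquad\text{and}\qquad e^{-\lambda r}\le\lambda l .
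\end{equation}
We next single out the nodes at which the search really splits.

\begin{definition}
A fork is an inner node whose two children are inner nodes.
The scale of a fork $v$ is the largest rate on the path from the root to $v$, including $v$.
\end{definition}

Every fork satisfies
\begin{equation}\label{eq:fork}
g(v)>r_v\ge(\ln 2)/\lambda_v .
\end{equation}
The inner nodes form a tree with one more leaf than there are forks. Therefore
\begin{equation}\label{eq:size}
\#\{\text{inner nodes}\}\le\text{depth}\cdot\bigl(1+\#\{\text{forks}\}\bigr).
\end{equation}

Finally, we describe how a short proof of the target constrains the tree.
In the applications, each part of that proof yields a function $\delta$, and $\delta(v)$ measures the distance from this part to node $v$.

\begin{definition}\label{def:guide}
Let $\kappa\ge1$ and $A>0$.
A $\kappa$-guide is a function $\delta$ from the nodes to $[0,\infty]$ that does not decrease from parent to child, and such that every inner node $v$ has a child $v'$ with $\delta(v')\ge\delta(v)+r_v/\kappa$.
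A tree is $(h,A,\kappa)$-guided if there is a set of at most $h$ $\kappa$-guides such that, at every inner node $w$,
\[
\lambda_w\,g(w)\le A,\qquad\text{and}\qquad\lambda_w\,\delta(w)\le A\ \text{ for some guide $\delta$ in the set.}
\]
\end{definition}

\section{Counting forks}\label{sec:count}
\subsection{Motivation: the limits of the fixed-gain argument}
We use the following principle, which underlies Kraft's inequality and Kullmann's analysis of branching tuples \cite{Kullmann}.
Suppose the nodes of a rooted tree have non-negative weights, and each node weighs at least as much as its children together.
Then the total weight of the leaves is at most that of the root.

If all rates are at most $\lambda$, the weights $e^{\lambda g(v)}$ give the growth $\varphi^G$ of \cite{LN}.
If we only know that $\lambda_v\le A/g(v)$, the same argument bounds the cost of reducing the gap from $G$ to $\epsilon$ by $\exp\int_\epsilon^G(A/t)\,dt=e^{A\ln(G/\epsilon)}$.
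This is the logarithmic loss familiar from greedy covering \cite{Wolsey}, and it is unbounded as $\epsilon\to0$.

Guides remove this loss.
A node with a large rate is very close to one of the $h$ guides.
This nearly determines the decisions taken above it at much smaller rates, so the integral is needed only over a bounded range of rates.

\subsection{The number of forks at one scale}
\begin{theorem}\label{th:count}
In an $(h,A,\kappa)$-guided tree, for every $B>0$, at most $h\,e^{A(6+\ln\kappa)}$ forks have their scale in $(B/2,B]$.
\end{theorem}
\begin{proof}
Set $M=B/(2\kappa)$, and consider only forks with scale in $(B/2,B]$.
The path to such a fork contains a node $w$ with $\lambda_w>B/2\ge M$.
Call the first node $u$ of the path with $\lambda_u>M$ the \emph{entry} of the fork.
It is $w$ or an ancestor of $w$.

We first bound the number of forks with a given entry $u$.
Let $U$ be the subtree formed by the paths from $u$ to these forks, together with both children of each of them.
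Then $U$ has more leaves than there are forks to count, and all its nodes have positive gap.
Put
\[
p(t)=\min(B,A/t),\qquad W(v)=\exp\int_0^{g(v)}p(t)\,dt .
\]
A node $v$ that is not a leaf of $U$ has $\lambda_v\le p(g(v))$.
As $p$ is non-increasing, its children in $U$ have total weight at most $W(v)(e^{-\lambda_vl_v}+e^{-\lambda_vr_v})=W(v)$.
Every leaf of $U$ has weight at least $1$, and $g(u)\le A/\lambda_u<2\kappa A/B$.
The number of leaves is thus at most
\begin{equation}\label{eq:below}
W(u)\le\exp\int_0^{2\kappa A/B}p(t)\,dt=e^{A(1+\ln2\kappa)} .
\end{equation}

We now bound the number of entries.
Since $\kappa M<\lambda_w$, some guide satisfies
\begin{equation}\label{eq:entry}
\kappa M\,\delta(u)\le\lambda_w\,\delta(w)\le A .
\end{equation}
Fix a guide $\delta$, and let $U'$ be the union of the paths from the root to the entries $u$ with $\kappa M\delta(u)\le A$.
These entries are the leaves of $U'$, and all other nodes of $U'$ have rate at most $M$.
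The function $\chi(s)=s\,2^{1-M/s}$ is increasing, so $q(t)=\chi(\min(M,A/t))$ is non-increasing. Moreover,
\[
\int_0^\infty q(t)\,dt=A+A\int_1^\infty 2^{1-s}\,\frac{ds}{s}\le A\Bigl(1+\frac1{\ln2}\Bigr)<\frac52A .
\]
At a node $v$ that is not a leaf of $U'$, both inequalities of \eqref{eq:rate} together give
\[
e^{-Mr_v}=e^{-\lambda_vr_v}\bigl(e^{-\lambda_vr_v}\bigr)^{M/\lambda_v-1}\le\lambda_vl_v\,2^{1-M/\lambda_v}\le l_v\,q(g(v)).
\]
Use the weights
\[
W'(v)=\exp\Bigl(\int_0^{g(v)}q(t)\,dt-\kappa M\delta(v)\Bigr).
\]
From $v$ to either child in $U'$, the integral drops by at least $l_vq(g(v))$.
The guide decreases at neither child of $v$, and increases by at least $r_v/\kappa$ at one of them.
The children of $v$ in $U'$ therefore have total weight at most
\[
W'(v)\,e^{-l_vq(g(v))}\bigl(1+e^{-Mr_v}\bigr)\le W'(v).
\]
The root has weight at most $e^{5A/2}$, and each leaf of $U'$ has weight at least $e^{-A}$.
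By \eqref{eq:entry}, there are at most $h\,e^{7A/2}$ entries in all.
Multiplying by \eqref{eq:below} proves the theorem, since $9/2+\ln2<6$.
\end{proof}

\section{The \textsc{Convex Integer Programming} problem}\label{sec:convex}
\begin{problem}[\textsc{Convex Integer Programming}]\mbox{}\\
\textbf{Input:} a differentiable convex function $F:\R^n\to\R$, weights $d_1,\dots,d_n>0$, and a nonempty polyhedron $P$.\\
\textbf{Question:} What is $z^*=\min\{F(x):x\in P\cap\Z^n\}$?
\end{problem}

The weights define the norm $\|x\|^2=\sum_id_ix_i^2$ and its dual $\|a\|_*^2=\sum_ia_i^2/d_i$.
They may differ by arbitrarily large factors.
We measure an instance by two parameters.

\begin{definition}
$F$ is $K$-conditioned if $\beta(x,y)=F(x)-F(y)-\nabla F(y)\cdot(x-y)$ satisfies
\[
\tfrac12\|x-y\|^2\le\beta(x,y)\le\tfrac K2\|x-y\|^2\qquad\text{for all }x,y\in\R^n.
\]
For an integer $m\ge1$, $P$ is $m$-sparse if its intersection with every bounded box with integer bounds has only integer vertices, and each edge of this intersection is parallel to a vector with at most $m$ nonzero entries.
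\end{definition}

For a quadratic function, $K$ is the condition number of the Hessian after diagonal scaling.
A standard consequence of the definition \cite[Theorem 2.1.5]{Nesterov} is
\begin{equation}\label{eq:cocoercive}
\|\nabla F(x)-\nabla F(y)\|_*^2\le2K\beta(x,y).
\end{equation}
Boxes with integer or infinite bounds are $1$-sparse, which covers integer least squares.
Integral polymatroids and their base polytopes are $2$-sparse \cite{Fujishige}.
This covers cardinality, multiple-choice and spanning tree constraints.

The problem is NP-hard for $m=1$ and any fixed $K>1$, because adding a large multiple of $\sum_i(x_i^2-x_i)$ makes any binary quadratic objective $K$-conditioned.
The \textsc{General Variable Branching} model of \cite{LN} lies in the case $K=m=1$.
Indeed, each copy of a variable $(l,r)$ can be represented by a binary variable with objective term $((\sqrt l+\sqrt r)x_i-\sqrt l)^2$.
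For $K>1$ the variables interact: a gain can change by an unbounded factor from one node to the next, and integral variables can become fractional.

From now on, $F$ is $K$-conditioned and $P$ is $m$-sparse.
Targets satisfy $\min_PF<z\le z^*$, and relaxations are solved exactly.

\subsection{Certificates}
\begin{definition}
A certificate for the target $z$ is a family of convex sets, called pieces, that cover $P\cap\Z^n$ and on each of which $F\ge z$.
The least number of pieces in a certificate is $h(z)$.
\end{definition}

With halfspaces as pieces, these are the optimality certificates of convex integer duality, and it is known that $h(z)\le2^n$ \cite{BOW,BCCWW}.
We are interested in the value of $h(z)$ on a given instance, because it bounds the work of the usual exact methods from below.

To make this precise, consider a \emph{branch-and-cut proof} of $z$.
Each node holds a convex set $Q$, starting with $P$, and $F\ge z$ on $Q$ at the leaves.
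A branching replaces $Q$ by any number of convex subsets that cover $Q\cap\Z^n$.
A split cut replaces $Q$ by $Q\cap H$, where, for some integer $(\pi,\pi_0)$, the halfspace $H$ contains every $x\in Q$ with $F(x)<z$ and $\pi\cdot x\notin(\pi_0,\pi_0+1)$.
An \emph{outer approximation proof} \cite{DG} is a set of affine minorants of $F$ whose maximum is at least $z$ on $P\cap\Z^n$.

\begin{proposition}\label{prop:cert}
In a branch-and-cut proof of $z$, the number of leaves plus twice the number of cuts is at least $h(z)$.
An outer approximation proof has at least $h(z)$ minorants.
\end{proposition}
\begin{proof}
In the first case, take as pieces the sets at the leaves and, for each cut, the parts of $Q\setminus H$ with $\pi\cdot x\le\pi_0$ and with $\pi\cdot x\ge\pi_0+1$.
In the second case, take for each minorant the set on which it is at least $z$.
\end{proof}

\subsection{The \ratio{} rule and its guarantee}
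A node $v$ is the intersection of $P$ with the integer bounds imposed by branching.
Let $x^v$ be the unique minimizer of $F$ on $v$, and let $f(v)=F(x^v)$.
First-order optimality gives
\begin{equation}\label{eq:growth}
F(x)\ge f(v)+\tfrac12\|x-x^v\|^2\qquad\text{for all }x\in v.
\end{equation}
If $x_i^v$ has fractional part $t\in(0,1)$, its down and up gains are therefore at least the \emph{nominal gains} $d_it^2/2$ and $d_i(1-t)^2/2$.

\begin{definition}
For $\alpha\ge1$, an $\alpha$-estimate of a gain is a number that is at least the nominal gain, at most $\alpha$ times the nominal gain, and at most the true gain.
The \ratio{} rule takes $\alpha$-estimates of the two gains of every fractional variable, and branches on a variable whose estimates have the smallest rate.
Ties are broken arbitrarily.
\end{definition}

The estimates of the chosen variable are the guaranteed gains of Definition~\ref{def:tree}.
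With $\alpha=1$, the rule reads its scores directly from $x^v$ and solves no additional relaxation.
If $P$ is a box, \emph{full strong branching}, which uses the true gains, is covered by $\alpha=K$.
Indeed, the partial derivative of $F$ vanishes in a fractional coordinate, so rounding that coordinate alone costs at most $K$ times the nominal gain.

\begin{theorem}\label{th:main}
There is an absolute constant $c$ such that, on every instance and for every target $z$, the \ratio{} rule proves the bound $z$ with a tree of at most
\[
n\cdot h(z)^{c\,mK(1+\ln\alpha)}
\]
nodes, of which at most $h(z)^{c\,mK(1+\ln\alpha)}$ are forks.
\end{theorem}

The proof occupies the rest of this section.
The bound does not involve the weights, the size of the gap, or the ranges of the variables.
Since the rule does not use $z$, the optimal value need not be known.

\begin{corollary}
\bb{} with best-bound node selection and the \ratio{} rule on nominal gains solves every instance over a box or an integral polymatroid with $n\,h(z^*)^{O(K)}$ nodes.
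Over a box, full strong branching with the \ratio{} score needs $n\,h(z^*)^{O(K(1+\ln K))}$ nodes.
\end{corollary}
\begin{proof}
Best-bound selection first branches on all nodes with bound below $z^*$, and so builds the tree for the target $z^*$.
A leaf that contains an optimal integer point has bound exactly $z^*$.
By uniqueness, this point is the solution of its relaxation, and the algorithm stops.
\end{proof}

\subsection{The ratio as a concentration parameter}
We use the inequality of Kearns and Saul \cite{KS}, of which a complete proof is in \cite{BK}.
For $t\in(0,1)$ and $s\in\R$,
\begin{equation}\label{eq:KS}
(1-t)e^{-st}+te^{s(1-t)}\le\exp\frac{s^2}{4L(t)},\qquad\text{where } L(t)=\frac{\ln((1-t)/t)}{1-2t},\quad L(\tfrac12)=2 .
\end{equation}
Note that $L(t)=L(1-t)\ge2$.

The next proposition says that if no variable has a good ratio, then the relaxed solution is the mean of a concentrated distribution on integer points.
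We construct it by pipage rounding with a concave estimator, as in \cite{CVZ,HO}.

\begin{proposition}\label{prop:round}
Let $w$ be an inner node, $x=x^w$ and $\mu=\lambda_w/m$.
There is a random point $X\in w\cap\Z^n$ such that $\E X=x$, $\nabla F(x)\cdot(X-x)=0$ always, and
\begin{equation}\label{eq:mgf}
\E\,e^{a\cdot(X-x)}\le e^{\|a\|_*^2/\mu}\qquad\text{for all }a\in\R^n.
\end{equation}
\end{proposition}
\begin{proof}
Let $I$ be the set of fractional coordinates of $x$, with fractional parts $t_i$.
We first show that
\begin{equation}\label{eq:L}
\lambda_w\le4L(t_i)/d_i\qquad\text{for all }i\in I .
\end{equation}
By symmetry, suppose $t=t_i\le1/2$, and write $L=L(t)$. Then
\[
e^{-2Lt^2}+e^{-2L(1-t)^2}=e^{-2Lt^2}\Bigl(1+\frac{t^2}{(1-t)^2}\Bigr)\le e^{-4t^2}(1+4t^2)\le1 .
\]
So the nominal gains of variable $i$ have rate at most $4L/d_i$.
Its estimates have no larger a rate, and the rule chooses the smallest rate. This proves \eqref{eq:L}.

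The polytope $P\cap\prod_i[\lfloor x_i\rfloor,\lceil x_i\rceil]$ is contained in $w$.
Let $Q$ be its face that has $x$ in its relative interior.
As $x$ minimizes $F$ on $Q$, we have $\nabla F(x)\cdot(y-x)=0$ for all $y\in Q$.

Start at $y=x$, and repeat the following step until $y$ is a vertex.
Take the smallest face containing $y$, and the line through $y$ parallel to one of its edges.
This line meets the face in a segment.
Move to a random endpoint of the segment, with probabilities that preserve the mean.
The dimension of the smallest face drops at each step, so the process ends at a vertex $X$ of $Q$.
This vertex is integral, and $\E X=x$.

Fix $a$.
For $i\in I$, let $\psi_i$ be the affine function that agrees with $s\mapsto e^{ma_i(s-x_i)}$ at $\lfloor x_i\rfloor$ and $\lceil x_i\rceil$.
Put $\Psi(y)=\prod_{i\in I}\psi_i(y_i)^{1/m}$.
At most $m$ coordinates vary along each segment of the process.
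There, $\Psi$ is a constant times the geometric mean of $m$ positive affine functions, some possibly constant, and is thus concave.
By Jensen's inequality, \eqref{eq:KS} and \eqref{eq:L},
\[
\E\,e^{a\cdot(X-x)}=\E\,\Psi(X)\le\Psi(x)\le\exp\sum_{i\in I}\frac{ma_i^2}{4L(t_i)}\le\exp\frac{m\|a\|_*^2}{\lambda_w}.\qedhere
\]
\end{proof}

Now fix a certificate with $h=h(z)$ pieces, which we may take closed and nonempty.
The root solution is a convex combination of feasible integer points and has value below $z$, so $h\ge2$.
Let $y_C$ be the minimizer of $F$ on the piece $C$, and set
\[
A=8mK\ln h .
\]
A common way to bound the size of general \bb{} trees from below is to limit the number of integer points in one leaf (see \cite{DDM,GP}).
We limit the probability of a piece instead, and do so at every node.

\begin{proposition}\label{prop:near}
Every inner node $w$ satisfies $\lambda_wg(w)\le A/4$, and there is a piece $C$ with $\lambda_w\cdot\frac12\|x^w-y_C\|^2\le A$.
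\end{proposition}
\begin{proof}
Take $x$, $\mu$ and $X$ from Proposition~\ref{prop:round}.
Write $g=g(w)$, $\beta_C=\beta(x,y_C)>0$ and $a_C=\nabla F(y_C)-\nabla F(x)$.
If $X\in C$, then $\nabla F(y_C)\cdot(X-y_C)\ge0$ by the optimality of $y_C$.
Also,
\[
\nabla F(y_C)\cdot(y_C-x)=F(y_C)-F(x)+\beta_C\ge g+\beta_C .
\]
Adding these inequalities and using $\nabla F(x)\cdot(X-x)=0$, we obtain
\begin{equation}\label{eq:dev}
X\in C\quad\Longrightarrow\quad a_C\cdot(X-x)\ge g+\beta_C .
\end{equation}
By \eqref{eq:cocoercive}, $\|a_C\|_*^2\le2K\beta_C$. Markov's inequality and \eqref{eq:mgf} then give
\[
\Pr(X\in C)\le\min_{\theta>0}\exp\Bigl(\frac{2K\beta_C\theta^2}{\mu}-\theta(g+\beta_C)\Bigr)=\exp\Bigl(-\frac{\mu(g+\beta_C)^2}{8K\beta_C}\Bigr).
\]
Some piece has probability at least $1/h$, and for this piece $\lambda_w(g+\beta_C)^2/\beta_C\le A$.
Both claims follow, as $(g+\beta_C)^2/\beta_C$ is at least $4g$, and also at least $\beta_C\ge\frac12\|x-y_C\|^2$.
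\end{proof}

At the root, with gap $G$ and best ratio $\varphi$, the first claim reads
\[
h(z)\ge\varphi^{G/(2mK)} .
\]
Thus the growth law of \cite{LN} survives as a lower bound for all the methods of Proposition~\ref{prop:cert}.

Theorem~\ref{th:count} treats one scale at a time, so we must also limit the number of scales.

\begin{proposition}\label{prop:scales}
If an inner node $w$ has $\lambda_wg(w)\ge1/2$, then there are pieces $C$ and $C'$ with
\[
\frac1{(2mh)^2}\le\frac{\lambda_w}{m}\,\|\nabla F(y_C)-\nabla F(y_{C'})\|_*^2\le256K^2\ln(12mKh).
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:scales}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
If a node $v$ branches on variable $i$, then $r_v\le\alpha d_i/2$. We use this twice.

\emph{Depth.}
Fix a path from the root, and let $v$ be its first node that branches on variable $i$.
By Proposition~\ref{prop:near} and \eqref{eq:rate}, $g(v)\le Ar_v/\ln2\le\alpha Ad_i$.
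By \eqref{eq:growth}, every inner descendant $u$ of $v$ satisfies
\[
\tfrac12d_i(x_i^u-x_i^v)^2\le f(u)-f(v)<g(v),
\]
so that $|x_i^u-x_i^v|<\sqrt{2\alpha A}$.
A branching on variable $i$ excludes the open unit interval containing its current value from all descendants.
The path therefore branches on $i$ at most $2\sqrt{2\alpha A}+2$ times.
In particular, the tree is finite, with depth at most $n(2\sqrt{2\alpha A}+2)$.

\emph{Guides.}
For each piece $C$, let $\delta_C(v)=\min_{x\in v}\frac12\|x-y_C\|^2$.
This function does not decrease from parent to child.
If $p$ attains the minimum, the projection inequality gives
\[
\tfrac12\|x-y_C\|^2\ge\delta_C(v)+\tfrac12\|x-p\|^2\qquad\text{for all }x\in v.
\]
When $v$ branches on variable $i$, all points of one child satisfy $|x_i-p_i|\ge1/2$.
At that child, $\delta_C$ increases by at least $d_i/8\ge r_v/(4\alpha)$.
So $\delta_C$ is a $4\alpha$-guide.
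Since $x^w\in w$, Proposition~\ref{prop:near} shows that the tree is $(h,A,4\alpha)$-guided.

\emph{Scales.}
Let $v$ be a fork, and let $w$ be a node on the path to $v$ whose rate is the scale of $v$.
By \eqref{eq:fork}, $\lambda_wg(w)\ge\lambda_vg(v)>\ln2>1/2$.
Proposition~\ref{prop:scales} places $\lambda_w$ in one of at most $h^2$ intervals, which depend only on the certificate.
The endpoints of each have quotient $1024m^2K^2h^2\ln(12mKh)$.
The scales of all forks are therefore covered by $O(h^2\ln(mKh))$ intervals of the form $(B/2,B]$.

By Theorem~\ref{th:count}, the number of forks is
\[
O\bigl(h^3\ln(mKh)\bigr)\cdot e^{A(6+\ln4\alpha)} .
\]
As $A=8mK\ln h$ and $h\ge2$, this number and $2\sqrt{2\alpha A}+2$ are both $e^{O(A(1+\ln\alpha))}$.
The theorem now follows from \eqref{eq:size}.\qed

\section{Lower bounds}\label{sec:lower}
\subsection{The \product{} scoring function}
The standard scoring function is the \product{} of the two gains \cite{Achterberg}.
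An example in \cite{LN} shows that it can rank fixed gains badly.
We now show that it has no guarantee like Theorem~\ref{th:main}, even with exact gains and the target $z^*$.

\begin{proposition}
There are $7$-conditioned binary least squares instances with $h(z^*)\le n$ on which full strong branching with the \product{} score builds a tree with $2^{\Omega(\sqrt n)}$ nodes.
\end{proposition}
\begin{proof}
Let $k\ge2$, $p=8k$ and $b=7p$, so that $(p-1)^2\ge kb$.
With $n=kb+k=56k^2+k$ binary variables, consider
\[
F(x,y)=\sum_{i=1}^k\Biggl[\sum_{j=1}^b(px_{ij}-1)^2+b\Bigl(2y_i-\frac pb\sum_{j=1}^bx_{ij}\Bigr)^2\Biggr].
\]
In the coordinates $px_{ij}$ and $2\sqrt b\,y_i$, the quadratic part has eigenvalues $1$ and $(3\pm\sqrt5)/2$.
So $F$ is $7$-conditioned.
We have $F\ge kb$ on each of the sets $\{x_{ij}=1\}$ and on $\{x=0\}$, while $F(0,0)=kb$.
Hence $z^*=kb$ and $h(z^*)\le kb+1\le n$.

Consider a node at which only $y$ variables are fixed.
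The blocks $i$ are independent.
A block with $y_i$ free has value $0$, at $px_{ij}=1$ and $y_i=1/2$.
A block with $y_i=0$ or $y_i=1$ has value $b/2$, at $px_{ij}=1/2$ or $px_{ij}=3/2$, respectively.
The bound is thus at most $kb/2<z^*$, and each free $y_i$ has score $b^2/4>12p^2$.

As a function of $px_{ij}$ alone, $F$ has derivative zero at the node solution and leading coefficient $1+1/b\le2$.
The gains of $x_{ij}$ are therefore at most $9/2$ and $2p^2$, and its score is at most $9p^2$.
The rule branches on all $k$ variables $y_i$ along every path, which gives at least $2^k$ leaves.
\end{proof}

On these instances, replacing \product{} by \ratio{} gives a tree of polynomial size.

\subsection{Arbitrary rules that branch on variables}
The next theorem concerns every tree that branches on single variables, however it is found.

\begin{theorem}\label{th:lower}
There are binary instances and targets with the following properties.
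\begin{enumerate}
\item $K=m=1$ and $h(z^*)=2$, but every tree has at least $n+1$ leaves.
\item For any fixed $K>1$ and arbitrarily large $N$: $m=1$, $n=2N$ and $h(z)\le2N^2$, but every tree has at least $N^{(K-1)/210}$ leaves.
\item $K=1$, $P$ is a network flow polytope and $h(z)=2$, but every tree has $2^{\Omega(n^{1/3})}$ leaves.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Part 1 shows that the factor $n$ in Theorem~\ref{th:main} is needed.
By Part 2, a bound $n^ah(z)^b$ that is valid for all targets must have $a+2b\ge(K-1)/210$.
The exponent of the \ratio{} rule on nominal gains is therefore optimal up to a constant factor.
Part 3 shows that sparse edges cannot be replaced by total unimodularity.

\section{Using the abstract model for mixed binary programs}\label{sec:mip}
For arbitrary linear relaxations, no efficient rule is expected to match the smallest tree up to a polynomial, because the hardness of finding short tree-like resolution proofs carries over \cite{GP}.
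Theorem~\ref{th:count} gives such a guarantee when the gains interact and vary only moderately.

Consider a program with $n$ binary variables and any number of continuous ones.
A node $v$ is a partial assignment, with a bound $f(v)\in\R\cup\{\infty\}$ that does not decrease as variables are fixed.
Fix a target $z$ above the root bound and at most the optimal value.
Let $S$ be the least number of leaves of a tree on single variables that proves $z$.
A free variable is a \emph{candidate} if both its gains are positive.
For $\sigma,\kappa\ge1$, we make two assumptions.
\begin{itemize}
\item[(a)] At a node with $f(v)<z$, fixing several variables increases the bound by at most $\sigma$ times the sum of the gains of the individual fixings.
\item[(b)] There are numbers $d_i>0$ such that the larger gain of a free variable $i$ is at least $d_i$ at every node with finite bound, and at most $\kappa d_i$ whenever $f(v)<z$ and $i$ is a candidate.
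\end{itemize}
Assumption (a) is analogous to weak submodularity, which is also known to follow from bounds on a condition number \cite{EKDN}.
Assumption (b) does not restrict the smaller gain, nor the side on which it occurs.
Both hold with $\sigma=\kappa$ if each gain is positive, finite, and varies by a factor of at most $\kappa$ over all nodes.

\begin{theorem}
Under (a) and (b), full strong branching with the \ratio{} score proves $z$ with at most $n^2S^{O(\sigma(1+\ln\kappa))}$ nodes.
\end{theorem}
\begin{proof}
Let $f(w)<z$, and let $\theta>0$ be at most the rate of every candidate at $w$.
The gains of every free variable satisfy $e^{-\theta l}+e^{-\theta r}\ge1$, since a variable that is not a candidate has $l=0$.
For a leaf $a$ of a smallest tree that is compatible with $w$, let $\Gamma_a$ be the sum of the gains at $w$ of the fixings in $a\setminus w$.
Induction over that tree gives $\sum_ae^{-\theta\Gamma_a}\ge1$, so some leaf has $\Gamma_a\le(\ln S)/\theta$.
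With $A=\sigma\ln S$, assumption (a) yields
\begin{equation}\label{eq:mip}
f(w)<z\le f(a)\le f(a\cup w)\le f(w)+A/\theta .
\end{equation}
Thus $\theta$ cannot be arbitrarily large. A candidate therefore exists, and we may take $\theta=\lambda_w$.

For each leaf $a$ with finite bound, let $\delta_a(v)=f(a\cup v)-f(a)$, with $\delta_a(v)=\infty$ if $a$ and $v$ are incompatible.
Suppose that $v$ branches on $i$ and $\delta_a(v)$ is finite.
If $a$ fixes $i$, one child has $\delta_a=\infty$.
Otherwise, by (b), $\delta_a$ increases at one child by at least $d_i\ge r_v/\kappa$.
So $\delta_a$ is a $\kappa$-guide, and by \eqref{eq:mip} the tree is $(S,A,\kappa)$-guided.

A fork $v$ on variable $i$ has $g(v)>d_i$ and $\lambda_v\ge(\ln2)/(\kappa d_i)$.
Its ancestors have larger gaps, so its scale lies in $[(\ln2)/(\kappa d_i),A/d_i]$.
At most $n(1+\log_2(\kappa A/\ln2))$ intervals $(B/2,B]$ are thus needed to cover all scales.
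The depth is at most $n$, and Theorem~\ref{th:count} and \eqref{eq:size} complete the proof.
\end{proof}

\section{Conclusions}\label{sec:concl}
The ratio was derived in \cite{LN} for gains that never change.
We have shown that it also governs well-conditioned convex integer programs, in which the gains change at every node.
On each such instance, a tree built greedily by the \ratio{} rule is within a polynomial of the smallest certificate.
The \product{} score does not have this property.

The guarantee is a worst-case one. We have not optimized its constants or tested it experimentally, and it says little when $h$ is already exponential in $n$.
Several questions remain.
Is the factor $\ln K$ needed for full strong branching?
Can a rule that branches on general disjunctions achieve an exponent sublinear in $K$?
Does the result extend to indicator variables with perspective relaxations?

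\appendix
\section{Proofs}
\subsection{Proof of Proposition~\ref{prop:scales}}\label{app:scales}
We keep the notation of the proof of Proposition~\ref{prop:near}, and write $s_+=\max(s,0)$.
Let $C'$ be a piece with the smallest $\beta_{C'}$.
For each piece $C$, put
\[
b_C=a_C-a_{C'}=\nabla F(y_C)-\nabla F(y_{C'}),\qquad\eta_C=\mu\|b_C\|_*^2,\qquad Z_C=\mu\,b_C\cdot(X-x).
\]
By \eqref{eq:cocoercive} and the choice of $C'$, we have $\|b_C\|_*\le2\sqrt{2K\beta_C}$, that is, $\mu\beta_C\ge\eta_C/(8K)$.
Since $X$ always lies in some piece, \eqref{eq:dev} implies
\[
\mu g\le\mu\,a_{C'}\cdot(X-x)+\sum_C\Bigl(Z_C-\frac{\eta_C}{8K}\Bigr)_+ .
\]
The first term on the right has mean zero, and $\mu g\ge1/(2m)$ by hypothesis.
So some piece $C$ satisfies
\[
\E\Bigl(Z_C-\frac{\eta_C}{8K}\Bigr)_+\ge\frac1{2mh}.
\]
In particular $\eta_C>0$.
For every $\theta>0$ we have $s_+\le e^{\theta s-1}/\theta$, and \eqref{eq:mgf} gives $\E\,e^{\theta Z_C}\le e^{\theta^2\eta_C}$. Hence
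\[
\frac1{2mh}\le\frac1\theta\exp\Bigl(\theta^2\eta_C-\frac{\theta\eta_C}{8K}-1\Bigr).
\]
For $\theta=\eta_C^{-1/2}$, the right-hand side is at most $\sqrt{\eta_C}$, which gives $\eta_C\ge(2mh)^{-2}$.
For $\theta=1/(16K)$, it is at most $6K\exp(-\eta_C/(256K^2))$, which gives $\eta_C\le256K^2\ln(12mKh)$.\qed

\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}
We may assume that no tree branches on a variable that is already fixed.
If all nodes with fewer than $D$ fixed variables have bound below the target, then every tree has at least $2^D$ leaves.

\emph{Part 1.}
Let $F(x)=\sum_i(2nx_i-1)^2$ on $[0,1]^n$.
We have $F(0)=n$, and $F\ge n$ on $\{\sum_ix_i\ge1\}$ by the Cauchy--Schwarz inequality.
So $z^*=n$ and $h(z^*)=2$.
A node that fixes $k$ variables to zero has bound $k$.
The path that always takes the zero branch thus has length $n$.

\emph{Part 2.}
After an affine change of variables, the binary variables take values $\pm1$, and the relaxation is the cube $[-1,1]^{2N}$.
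Let $N$ be a large power of two, and let $H$ be an orthogonal $N\times N$ matrix with entries $\pm1/\sqrt N$.
Write $|\cdot|$ for the Euclidean norm.
With $\gamma=(K-1)/5$, set
\[
F(x,y)=|x|^2+|y|^2+\gamma\,|x-2Hy|^2,\qquad z=\frac\gamma4\ln N .
\]
The eigenvalues of this quadratic form are $1$ and $1+5\gamma=K$.

We first build a certificate.
If $|a|^2\le4N$, then $F\ge z$ on the halfspace
\[
C_a=\{(x,y):a\cdot(x-2Hy)\ge\sqrt{N\ln N}\}.
\]
Let $a$ be a standard Gaussian vector.
At a vertex of the cube, $|x-2Hy|\ge2\sqrt N-\sqrt N=\sqrt N$.
The vertex therefore lies in $C_a$ with at least the probability that a standard normal variable exceeds $\sqrt{\ln N}$.
This is at least $2/N$ for large $N$.
By Chebyshev's inequality, $|a|^2>4N$ has probability at most $1/N$.
Draw $2N^2$ independent vectors, and keep those with $|a|^2\le4N$.
The probability that some vertex is not covered is at most $4^Ne^{-2N}<1$.
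Hence $z\le z^*$ and $h(z)\le2N^2$.

Now consider a node that fixes the coordinates $I$ of $x$ and $J$ of $y$, with $k=|I|+|J|<z/7$.
For large $N$, we have $3k\le\sqrt N$ and $9\gamma k^2\le N$.
Let $\bar x$ and $\bar y$ be the fixed values, padded with zeros.
The vector $p=\frac12H^{\mathsf T}\bar x$ has entries of absolute value at most $k/(2\sqrt N)\le1/2$.
Let $y$ agree with $\bar y$ on $J$ and with $p$ elsewhere.
Then $y-p$ is supported on $J$, with entries of absolute value at most $3/2$.
So the entries of
\[
2Hy-\bar x=2H(y-p)
\]
have absolute value at most $3k/\sqrt N\le1$.
Let $x$ agree with $\bar x$ on $I$ and with $2Hy$ elsewhere.
The point $(x,y)$ is feasible for the relaxation of the node, and
\[
|y|^2\le|J|+\frac{|I|}4\le k,\qquad|x|^2\le|I|+4|y|^2\le5k,\qquad\gamma|x-2Hy|^2\le\frac{9\gamma k^3}N\le k .
\]
The bound of the node is at most $7k<z$.
Every tree thus has at least $2^{z/7}=N^{(K-1)(\ln2)/140}\ge N^{(K-1)/210}$ leaves.

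\emph{Part 3.}
Let $k$ be odd and $n=k^3$.
Let $P$ be the set of $k^2\times k$ matrices with entries in $[0,1]$ whose rows all have the same sum.
This is the circulation polytope of a directed cycle in which each arc is replaced by $k$ parallel arcs of unit capacity.
Take $F(x)=\sum_{i,j}(2x_{ij}-1)^2$ and $z=k$.

If the common row sum is at most $(k-1)/2$, or at least $(k+1)/2$, then each row contributes at least $1/k$ to $F$.
These two sets form a certificate, so $h(z)=2$.

At a node with $s<k/2$ fixed variables, pair each fixed variable with a distinct free variable of its row, and give the latter the opposite value.
Set all remaining variables to $1/2$.
Every row sum is then $k/2$, and $F=2s<z$.
Every tree thus has at least $2^{k/2}$ leaves.\qed

\end{document}
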